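# Duality gaps of large scale block-structured multistage robust optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Lagrangian decomposition of a robust problem with $m$ nonconvex blocks and $k$ decision stages. Each block has at most $2^b$ states and bounded outputs in $\mathbb R^T$, and uncertainty acts only on convex Lipschitz penalties of the total output. We bound the duality gap independently of the uncertainty set and show that the bound is nearly attained. For $k\ge3$ and $T\ge\log_2(2m)$, the largest gap is $\min\{m,\sqrt{mTb^{k-2}}\}$ up to a factor $(C\log 2m)^k$. Two other regimes behave differently. For two-state blocks, the gap is $O(k^{5/2}\sqrt{mT})$. For blocks with an unrestricted finite number of states, and fixed $T$ and $k\ge4$, the largest gap per block tends to zero, but only as a power of the $(k-3)$-fold iterated logarithm of $m$. We determine this power.

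**Keywords** Block-structured problems · multistage robust optimization · Lagrangian decomposition · Shapley–Folkman lemma · unit-commitment

**Mathematics Subject Classification** 90C17 · 90C26 · 90C46 · 49M27

## 1 Introduction

### 1.1 Multistage robust block-structured optimization

We consider $m$ blocks operated over stages $t=1,\dots,k$. Each block has states $0,\dots,n-1$ and starts in state $0$. In state $s$ at stage $t$, block $i$ selects an action from a nonempty compact set
$$A_{i,t}(s)\subset \mathbb R\times B\times\{0,\dots,n-1\},$$
where $B$ is the unit ball of the Euclidean norm $|\cdot|$ on $\mathbb R^T$. An action $(c,z,s')$ consists of a cost, an output and a next state. No convexity is required, and the blocks may all be different.

Uncertainty is a rooted tree $\mathcal D$, with its root at stage $1$, its leaves at stage $k$, and arbitrary, possibly infinite, branching. A scenario is a path $(\nu_1,\dots,\nu_k)$ from the root to a leaf. Each node carries a convex $1$-Lipschitz penalty $\psi_\nu:\mathbb R^T\to\mathbb R$, and we assume $\sup_\nu|\psi_\nu(0)|<\infty$.

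The current node is observed before acting. A policy thus gives each block an action at each node, compatible with the state reached at the parent node. The robust problem is
$$v:=\inf_{\text{policies}}\ \sup_{(\nu_1,\dots,\nu_k)}\ \sum_{t=1}^k\Big[\sum_{i=1}^m c_i(\nu_t)+\psi_{\nu_t}\Big(\sum_{i=1}^m z_i(\nu_t)\Big)\Big].\tag{1}$$
For outputs of norm at most $\rho$ and $L$-Lipschitz penalties, all our bounds are multiplied by $L\rho$.

### 1.2 Decomposition, duality gap, and size of the uncertainty set

Lagrangian decomposition replaces the penalties by prices. A *price process* $P$ starting at stage $t$ is a finite tree on stages $t,\dots,k$, with positive transition probabilities and a price in $B$ at each node. The best expected profit of block $i$ against $P$ is given by $V_{i,k+1}=0$ and
$$V_{i,t}(s,P)=\max_{(c,z,s')\in A_{i,t}(s)}\big\{\langle\lambda,z\rangle-c+\mathbb E\,V_{i,t+1}(s',P')\big\}.\tag{2}$$
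Here $\lambda$ is the price at the root and $P'$ is the process starting at a random child.

Set $h_\nu(\lambda):=\inf_z\{\psi_\nu(z)+\langle\lambda,z\rangle\}$, so that $\psi_\nu(z)=\sup_{\lambda\in B}\{h_\nu(\lambda)-\langle\lambda,z\rangle\}$. For a process carried by a subtree of $\mathcal D$, let $h(P)$ be the expected sum of the $h_\nu(\lambda_\nu)$ along a path. The dual bound is
$$\theta:=\sup_P\Big\{h(P)-\sum_{i=1}^mV_{i,1}(0,P)\Big\}\le v,\tag{3}$$
where $P$ ranges over such processes starting at the root. The probabilities are the multipliers of the worst-case constraints, and the prices are those of the balance equations.

We write $\Gamma(m,k,T,n)$ for the supremum of the gap $v-\theta$ over all instances. Logarithms are in base 2. The letters $C$ and $\gamma$ denote positive constants, absolute unless stated otherwise, which may change from line to line.

Without uncertainty, the Shapley–Folkman lemma bounds the gap independently of $m$ [2]. This is the classical justification of Lagrangian methods in unit-commitment [4]; see [11, 12] for recent constructive versions. On a scenario tree, the same argument gives a bound that grows with the number of nodes (see [10] for duality gaps in this setting).

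For expected costs, this dependence can be removed. Drawing the policies of the blocks independently from a convexified solution loses $O(k\sqrt m)$; see [5, 7, 8] for results in this spirit. For worst-case costs, the draw must be good in all scenarios at once. With bounded costs and $S$ scenarios, concentration gives only $O(k\sqrt{m\log 2S})$.

Van Ackooij, Lebbe and Malick [21] designed a decomposition method for robust block-structured problems that accepts general uncertainty sets. Its accuracy is expressed through a duality gap which is measured but not bounded. Their application has about $10^{81}$ scenarios and fewer than 150 blocks, so that $\log S>m$ and the last estimate is void. They also point out that scenario reduction is poorly understood for worst-case objectives.

This raises the question treated here: when the blocks can react to uncertainty, does a large number of blocks make the gap small *whatever the uncertainty set*, and how many blocks does it take?

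### 1.3 Contributions and outline

For model (1), the gap per block does tend to zero uniformly in $\mathcal D$ when $k$ and $T$ are fixed. The speed depends on how much a block can remember.

- **Blocks with $2^b$ states.** For $k\ge3$ and $T\ge\log 2m$, the largest gap is
$$\min\big\{m,\sqrt{mTb^{k-2}}\big\}$$
up to a factor $(C\log 2m)^k$ (Theorems 1 and 3). The upper bound holds for all $T$. For fixed $k\ge3$, with $b\ge\log 6k$ and $T\ge\log(kb)$, the number of blocks needed to guarantee a small fixed gap per block is of exact order $Tb^{k-2}$ (Corollary 1).

- **Two-state blocks.** The gap is at most $Ck^{5/2}\sqrt{mT}$ (Theorem 2). With nine states, no bound of the form $\mathrm{poly}(k)\sqrt m$ holds, even for $T=1$ (Theorem 3).

- **Unrestricted finite state spaces.** For fixed $k\ge4$ and $T\ge1$, the largest gap per block is $(\log^{(k-3)}m)^{-2/T+o(1)}$, where $\log^{(j)}$ is the $j$-fold iterated logarithm (Theorem 4). With four stages and one coupling constraint per stage, this is $(\log m)^{-2+o(1)}$.

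We are not aware of earlier estimates for (1) that are uniform in both the uncertainty set and the blocks. The upper bounds come from a randomized primal recovery, analysed through the metric entropy of the value functions (2). The lower bounds make each block play the prover in an interactive proof, with the prices as verifier. We make no claim on the cost of computing $\theta$.

Section 2 gives examples. Section 3 presents the recovery scheme and the upper bounds. Section 4 constructs the worst-case instances and treats unrestricted state spaces. Appendix A states the known results that we use, numbered (A1)–(A6).

## 2 Examples of multistage robust block-structured problems

### 2.1 Motivating application: unit-commitment

The blocks are generating units, and a stage consists of $T$ time steps. The function $\psi_\nu$ penalizes the difference between the load $d_\nu$ and the total generation, as in [21, Section 2.1]. A node may also carry forecasts, so two nodes with the same load history can have different futures. We refer to [15] for multistage robust unit-commitment.

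A unit with start-up costs and a nonconvex range of power levels has two states, on and off. Minimum up and down times of $\ell$ stages require $2\ell$ states. Ramping constraints and reservoirs fit the model once their levels are discretized.

### 2.2 Other examples

*Two-stage problems.* The case $k=2$ covers block-structured recourse with a penalized coupling and finitely many first-stage decisions. The bound of Theorem 1 is then independent of $n$.

*Tracking by a fleet.* With zero costs and $\psi_\nu(z)=|d_\nu-z|$, the value $v$ is the smallest cumulative imbalance that a fleet of devices can guarantee while following an uncertain signal.

## 3 Primal recovery and bounds on the duality gap

### 3.1 Randomized primal recovery

For a node $\nu$ at stage $t$ and a vector of states $s$, let $v_\nu(s)$ and $\theta_\nu(s)$ be the value and the dual bound of the problem restarted at $\nu$ from $s$. We use the following rolling scheme.

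- (Step 1: Lagrangian dual) Solve the dual at $(\nu,s)$, and extract for each block a distribution $\alpha_i$ on $A_{i,t}(s_i)$ satisfying (6) below.
- (Step 2: Primal recovery) Draw the actions independently from the $\alpha_i$.
- (Step 3: Observation) Update the states, observe the next node, and return to Step 1.

The loss of this scheme is governed by sets that do not involve $\mathcal D$. Let $\mathcal V_t\subset\mathbb R^{m\times n}$ be the set of arrays $(V_{i,t}(s,P))_{i,s}$ as $P$ ranges over *all* price processes starting at stage $t$. By (2), $\mathcal V_{k+1}=\{0\}$ and
$$\mathcal V_t=\Phi_t(B\times\operatorname{conv}\mathcal V_{t+1}),\qquad \Phi_t(\lambda,W)_{i}(s):=\max_{(c,z,s')\in A_{i,t}(s)}\{\langle\lambda,z\rangle-c+W_i(s')\}.\tag{4}$$
For a bounded set $\mathcal V$ of arrays, define
$$R(\mathcal V):=\sup\ \mathbb E\sup_{W\in\mathcal V}\sum_{i=1}^m\big(\mathbb E\,W_i(s_i)-W_i(s_i)\big),$$
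where the outer supremum is over the laws of independent random states $s_1,\dots,s_m$.

**Lemma 1 (Loss of the recovery)** *Every instance satisfies $v-\theta\le 2km$ and*
$$v-\theta\le k\sqrt m+\sum_{t=2}^kR(\mathcal V_t).\tag{5}$$

*Proof* Let $c_0$ be the sum over the blocks of their least total costs, and let $\psi_0$ be the supremum over scenarios of $\sum_t\psi_{\nu_t}(0)$. Following the cheapest plans gives $v\le c_0+\psi_0+km$. Using in (3) a single scenario with prices $\lambda_\nu\in-\partial\psi_\nu(0)$ gives $\theta\ge c_0+\psi_0-km$. This proves the first bound.

Now fix a node $\nu$ at stage $t$ and states $s$, and consider the processes $P$ on the subtree of $\nu$ with $h(P)>-\infty$. For an action $a=(c,z,s')$ of block $i$, let $Q_i(a,P)$ be the expression maximized in (2). Then
$$\theta_\nu(s)=\sup_P\min_{\alpha}\Big\{h(P)-\sum_i\mathbb E_{a\sim\alpha_i}Q_i(a,P)\Big\}.$$
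The bracket depends on $\alpha_i$ only through the mean of $(c,z)$ and the law of $s'$. It is affine in these quantities, which range over a compact convex set.

The bracket is also concave in $P$ in the sense of (A1). To average two processes, average their scenario probabilities, and average their prices at each node with weights proportional to their contributions to the probability of that node. The expected profit of each fixed policy is then averaged. Hence $Q_i$, which is a maximum of such profits, is at most the average of its values. By concavity of the $h_\nu$, the term $h$ is at least the average of its values.

By (A1) and Carathéodory's theorem, there are finitely supported $\alpha_i$ such that
$$h(P)-\sum_i\mathbb E_{a\sim\alpha_i}Q_i(a,P)\le\theta_\nu(s)\quad\text{for all }P.\tag{6}$$

A process consists of a root price, a distribution on the children, and a process at each child, and these can be chosen independently. For given actions $a_i=(c_i,z_i,s_i')$, we therefore have
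$$J(a):=\sum_ic_i+\psi_\nu\Big(\sum_iz_i\Big)+\sup_{\nu'\text{ child of }\nu}\theta_{\nu'}(s')=\sup_P\Big\{h(P)-\sum_iQ_i(a_i,P)\Big\},$$
where the supremum over children is absent if $t=k$. Draw the $a_i$ independently from the $\alpha_i$. By (6),
$$\mathbb E J(a)-\theta_\nu(s)\le\mathbb E\sup_P\sum_i\big(\mathbb EQ_i(a_i,P)-Q_i(a_i,P)\big)\le\mathbb E\Big|\sum_i(z_i-\mathbb Ez_i)\Big|+R(\mathcal V_{t+1}).$$
In the last step, the cost terms have mean zero and do not depend on $P$, and a linear function has the same supremum on $\mathcal V_{t+1}$ as on its convex hull.

The first term on the right is at most $\sqrt m$. So some $a$ satisfies $J(a)\le\theta_\nu(s)+\sqrt m+R(\mathcal V_{t+1})$. Since $v_\nu(s)$ is at most $J(a)$ with $\theta_{\nu'}$ replaced by $v_{\nu'}$, backward induction gives (5). ∎

### 3.2 Blocks with a bounded number of states

We equip arrays with the norm
$$\|W\|:=\Big(\frac1m\sum_{i=1}^m\max_s|W_i(s)|^2\Big)^{1/2}.$$
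Let $H(\mathcal V,\varepsilon)$ be the logarithm of the least number of closed balls of radius $\varepsilon$ that cover $\mathcal V$. For $p>2$, set $\mathcal E_p(\mathcal V):=\sup_{\varepsilon>0}\varepsilon^pH(\mathcal V,\varepsilon)$.

The random sum defining $R$ is $2m$-Lipschitz in $W$. By Hoeffding's lemma, its increments are subgaussian with parameter $\sqrt m\,\|W-W'\|$. Thus (A2) gives, for all $\varepsilon>0$,
$$R(\mathcal V)\le C\Big(m\varepsilon+\sqrt m\int_\varepsilon^\infty\sqrt{H(\mathcal V,u)}\,du\Big).\tag{7}$$
Choosing $\varepsilon=(\mathcal E_p(\mathcal V)/m)^{1/p}$, we obtain
$$R(\mathcal V)\le\frac{Cp}{p-2}\,m\Big(\frac{\mathcal E_p(\mathcal V)}m\Big)^{1/p}.\tag{8}$$

It remains to follow the entropy through (4), much as one follows it through the layers of a neural network [3]. Since
$$\|\Phi_t(\lambda,W)-\Phi_t(\lambda',W')\|\le|\lambda-\lambda'|+\|W-W'\|,$$
we have
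$$H(\mathcal V_t,2\varepsilon)\le H(B,\varepsilon)+H(\operatorname{conv}\mathcal V_{t+1},\varepsilon).\tag{9}$$
Here $H(B,\varepsilon)\le T\log(3/\varepsilon)$ for $\varepsilon<1$, and $H(B,\varepsilon)=0$ otherwise.

The growth therefore comes from the convex hull, that is, from conditional expectation. The next lemma is of a known type [9] and uses Maurey's sampling argument. We prove it because we need its dependence on $n$ and $p$.

**Lemma 2 (Entropy of a convex hull)** *If $n\le2^b$, $b\ge1$ and $2<p\le3$, then*
$$\mathcal E_p(\operatorname{conv}\mathcal V)\le \frac{Cb}{(p-2)^2}\,\mathcal E_p(\mathcal V).$$

*Proof* By scaling, assume $\mathcal E_p(\mathcal V)=1$. For $j\ge0$, take a minimal cover of $\mathcal V$ with radius $\varepsilon_j:=2^{1-j}$. For $j=0$ it has a single ball, with centre $W^0$.

Let $\mathcal L_j$ be the set of differences between a centre of level $j$ and a centre of level $j-1$ that have norm at most $3\varepsilon_j$. Then $\log|\mathcal L_j|\le2\varepsilon_j^{-p}$. Fix $J\ge1$. By telescoping, every point of $\operatorname{conv}\mathcal V$ is within $\varepsilon_J$ of a point
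$$W^0+Y_1+\dots+Y_J,\qquad Y_j\in\operatorname{conv}\mathcal L_j.$$

Replace each $Y_j$ by the average of $M_j:=\lceil\mu\,\varepsilon_j^{1+p/2}\rceil$ random elements of $\mathcal L_j$ with mean $Y_j$, all independent. Applying (A3) to each row, the mean squared error is at most
$$C_1b\sum_{j=1}^J\frac{\varepsilon_j^2}{M_j}\le\frac{C_1b\,\sigma}{\mu},\qquad\text{where}\quad \sigma:=\sum_{j=1}^J\varepsilon_j^{1-p/2}\le\frac{C}{p-2}\,\varepsilon_J^{1-p/2}.$$
With $\mu:=C_1b\,\sigma/\varepsilon_J^2$, some outcome has error at most $\varepsilon_J$. Counting all possible outcomes gives
$$H(\operatorname{conv}\mathcal V,2\varepsilon_J)\le\sum_{j=1}^J2M_j\varepsilon_j^{-p}\le2\mu\sigma+2\sum_{j=1}^J\varepsilon_j^{-p}\le\frac{Cb}{(p-2)^2}\,\varepsilon_J^{-p}.$$
For $\varepsilon<2$, use this with $\varepsilon/2<2\varepsilon_J\le\varepsilon$. For $\varepsilon\ge2$, one ball suffices. ∎

**Theorem 1 (Gap bound for every uncertainty set)** *Let $k\ge2$, $b\ge1$ and $n\le2^b$. For all $2<p\le3$,*
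$$\frac{\Gamma(m,k,T,n)}m\le\frac C{p-2}\left(\frac Tm\Big(\frac{Cb}{(p-2)^2}\Big)^{k-2}\right)^{1/p}.\tag{10}$$
*In particular, $\Gamma(m,k,T,n)\le(C\log 2m)^{k-1}\sqrt{mTb^{k-2}}$.*

*Proof* Let $K\ge1$ be the factor in Lemma 2. Since $H(B,\varepsilon)\le2T\varepsilon^{-p}$, inequality (9) gives
$$\mathcal E_p(\mathcal V_t)\le16T+8K\,\mathcal E_p(\mathcal V_{t+1}).$$
Starting from $\mathcal E_p(\mathcal V_{k+1})=0$, we get $\mathcal E_p(\mathcal V_t)\le16T(9K)^{k-t}$.

Insert this in (8) and sum in (5). The sum is geometric, so it is at most a constant times the bound for $t=2$. That bound also absorbs $k\sqrt m$, which proves (10). The last assertion follows with $p=2+1/\log 2m$, for which $m^{1/2-1/p}\le2$. ∎

### 3.3 Two-state blocks

With two states, only the difference between the two values matters, and it obeys a scalar recursion. This removes the exponential factor.

**Theorem 2 (On/off blocks)** *For all $m,k,T\ge1$, we have $\Gamma(m,k,T,2)\le Ck^{5/2}\sqrt{mT}$.*

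*Proof* Let $\Delta_t\subset\mathbb R^m$ be the set of vectors $(W_i(1)-W_i(0))_i$ with $W\in\mathcal V_t$. Let $G_t:=\mathbb E\sup_{x\in\Delta_t}\langle\xi,x\rangle$, where $\xi$ is a standard Gaussian vector.

For $s_i\in\{0,1\}$, the sum defining $R(\mathcal V_t)$ equals $\sum_i(\mathbb Es_i-s_i)x_i$ with $x\in\Delta_t$. By Jensen's inequality, its expected supremum can only increase when we replace $\mathbb Es_i-s_i$ successively by the difference of two independent copies of $s_i$, by a random sign, and by $\sqrt{\pi/2}\,\xi_i$. Thus $R(\mathcal V_t)\le\sqrt{\pi/2}\,G_t$.

By (4), each vector of $\Delta_t$ has coordinates $\varphi_i(\lambda,x_i)$ for some $\lambda\in B$ and $x\in\operatorname{conv}\Delta_{t+1}$, where
$$\varphi_i(\lambda,y):=\max_{A_{i,t}(1)}\{\langle\lambda,z\rangle-c+s'y\}-\max_{A_{i,t}(0)}\{\langle\lambda,z\rangle-c+s'y\}.$$
Both maxima are nondecreasing and $1$-Lipschitz in $y$. Their difference is therefore $1$-Lipschitz in $y$. It is also $2$-Lipschitz in $\lambda$, so
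$$\sum_i|\varphi_i(\lambda,x_i)-\varphi_i(\lambda',x_i')|^2\le\Big(1+\frac1k\Big)|x-x'|^2+4(k+1)m\,|\lambda-\lambda'|^2.$$

Apply (A4) with the comparison process $\sqrt{1+1/k}\,\langle\xi,x\rangle+2\sqrt{(k+1)m}\,\langle\xi',\lambda\rangle$, where $\xi'$ is an independent standard Gaussian vector in $\mathbb R^T$. This yields
$$G_t\le\sqrt{1+1/k}\;G_{t+1}+2\sqrt{(k+1)mT}.$$
As $G_{k+1}=0$, we obtain $G_t\le Ck^{3/2}\sqrt{mT}$, and Lemma 1 concludes the proof. ∎

## 4 Worst-case instances

### 4.1 From price processes to robust instances

In all our constructions, each block has two actions at stage 1. They have zero cost and zero output, and lead to states $0$ and $1$. We think of this choice as a guess.

**Lemma 3 (Construction of an instance)** *Given such blocks and a finite family $\mathcal P$ of price processes starting at stage 2, there is an instance with a finite tree for which*
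$$v-\theta\ge\min_{s\in\{0,1\}^m}\ \max_{P\in\mathcal P}\ \frac12\sum_{i=1}^m\big(V_{i,2}(1-s_i,P)-V_{i,2}(s_i,P)\big).\tag{11}$$

*Proof* Attach the trees of the processes to a common root. Consider the randomized policy in which each block guesses uniformly and then, in the tree of $P$, acts optimally against $P$. Let $d_\nu$ and $\bar c_\nu$ be its expected total output and expected total cost at node $\nu$. Define
$$\psi_\nu(z):=|d_\nu-z|-\bar c_\nu,\qquad\text{so that}\qquad h_\nu(\lambda)=\langle\lambda,d_\nu\rangle-\bar c_\nu\ \text{ on }B.$$
Against any process on this tree, the randomized policy has total expected profit equal to $h$ of that process. Hence $\theta\le0$.

Now take a policy with guesses $s$, and any $P\in\mathcal P$. The worst-case cost of the policy is at least its expected cost under $P$, which is at least $h(P)-\sum_iV_{i,2}(s_i,P)$. By construction, $h(P)=\frac12\sum_i(V_{i,2}(0,P)+V_{i,2}(1,P))$. This gives (11). ∎

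We thus need a process that punishes many guesses at once, although each price has only $T$ coordinates. Two devices are used.

*Announcements.* By a volume argument, any $U$ messages can be represented by points $\lambda_u\in B$ at mutual distances at least $U^{-1/T}$. A block *announces* $u$ by producing $\lambda_u$ at cost $|\lambda_u|^2/2$. At the price $\lambda_{u'}$, its profit is
$$\tfrac12|\lambda_{u'}|^2-\tfrac12|\lambda_u-\lambda_{u'}|^2.$$
Compared with the true announcement $u=u'$, a false one loses at least
$$\delta:=\tfrac12U^{-2/T}.$$

*Tests.* Let $\mathbb F$ be a field with $q$ elements. A finite indexed family $\mathcal U$ of vectors of $\mathbb F^r$ has *error* $\beta$ if every nonzero $y\in\mathbb F^r$ satisfies $u\cdot y=0$ for at most a fraction $\beta$ of the $u\in\mathcal U$ (compare [18]). There are families with
$$\beta=\frac3{2q},\qquad|\mathcal U|\le Cqr\log q.\tag{12}$$
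Indeed, by Chernoff's bound, $N$ independent uniform vectors fail for a given $y$ with probability at most $e^{-N/(12q)}$, and there are fewer than $q^r$ nonzero vectors $y$.

### 4.2 Blocks with a bounded number of states

At stage 2, the scenario will reveal a table containing the correct guess of every block. Each later stage shrinks this table by a factor $r$, through a random linear combination. A block that guessed wrongly then carries a false claim, which it is unlikely to get rid of.

This mechanism is borrowed from the sum-check protocol [16], viewed as a game against nature [19]. It also resembles the nested random access codes of [20].

Let $k\ge3$, and fix a family $\mathcal U$ of tests in $\mathbb F^r$ with error $\beta$. Fix also a finite set $\Omega$ and a linear space $\mathcal G$ of functions $\Omega\to\mathbb F$. We use $U=|\mathcal U||\mathcal G|$ messages. The blocks are indexed by
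$$i=(j,w),\qquad j=(j_2,\dots,j_{k-1})\in\{1,\dots,r\}^{k-2},\quad w\in\Omega.$$

*The processes.* A table is a map $\tau:\{1,\dots,r\}^{k-2}\to\mathcal G$, and we write $\tau(i):=\tau(j)(w)$. The process $P_\tau$ starts with $\tau_2:=\tau$ and price zero. At each stage $t=3,\dots,k$, it draws a uniform $u_t\in\mathcal U$ and sets
$$\tau_t(j_t,\dots,j_{k-1}):=\sum_{l=1}^ru_t(l)\,\tau_{t-1}(l,j_t,\dots,j_{k-1}).$$
The last table $\tau_k$ is a single element of $\mathcal G$. The price represents the message $u_t$ when $t<k$, and the message $(u_k,\tau_k)$ when $t=k$.

*The blocks.* Having guessed $s\in\{0,1\}\subset\mathbb F$, block $(j,w)$ proceeds as follows.

- At stage 2, it moves to any state $y_2\in\mathbb F^r$ with $y_2(j_2)=s$, at zero cost and output.
- At stage $t=3,\dots,k-1$, it announces some $u\in\mathcal U$ and moves to any $y_t\in\mathbb F^r$ with $y_t(j_t)=u\cdot y_{t-1}$.
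- At stage $k$, it announces some $(u,g)\in\mathcal U\times\mathcal G$. Its cost is reduced by a bonus $\delta$ if $u\cdot y_{k-1}=g(w)$.

Each block has $q^r$ states, and its description does not depend on $\tau$.

**Lemma 4 (Value of a correct guess)** *There are numbers $D_j\ge\delta(1-\beta)^{k-2}$, independent of $w$ and $\tau$, such that for $i=(j,w)$ and $\tau(i)\in\{0,1\}$,*
$$V_{i,2}(\tau(i),P_\tau)-V_{i,2}(1-\tau(i),P_\tau)=D_j.$$

*Proof* Measure the profit along a path relative to the sum of the halved squared norms of its prices. A path containing a false announcement earns at most $0$. A truthful path earns $\delta$ or $0$, according to whether the bonus is obtained. Truthful continuation is always feasible, so some optimal policy is truthful.

Define $y_t^*:=\big(\tau_t(l,j_{t+1},\dots,j_{k-1})(w)\big)_{l=1}^r$, which is known at stage $t$. These vectors satisfy
$$y^*_2(j_2)=\tau(i),\qquad y_t^*(j_t)=u_t\cdot y^*_{t-1},\qquad u_k\cdot y^*_{k-1}=\tau_k(w).$$
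In terms of the errors $e_t:=y_t-y_t^*$, a truthful policy is thus any adapted choice satisfying
$$e_2(j_2)=s-\tau(i),\qquad e_t(j_t)=u_t\cdot e_{t-1}\quad(3\le t<k),$$
and the bonus is obtained exactly when $u_k\cdot e_{k-1}=0$.

If $s=\tau(i)$, the choice $e_t=0$ always obtains the bonus. Otherwise, by linearity, the largest probability of the bonus is a number $\rho_j$ that depends only on $j$. In this case $e_2\ne0$. Whenever $e_{t-1}\ne0$, we have $u_t\cdot e_{t-1}\ne0$ with conditional probability at least $1-\beta$. This event forces $e_t\ne0$ if $t<k$, and denies the bonus if $t=k$. Hence $D_j:=\delta(1-\rho_j)\ge\delta(1-\beta)^{k-2}$. ∎

**Theorem 3 (Lower bounds)** *Let $k\ge3$ and $b\ge1$ be integers.*

*(a) If $T\ge\log 2m$, then*
$$\Gamma(m,k,T,2^b)\ge\gamma^k\min\Big\{m,\sqrt{mTb^{k-2}/\log 2m}\Big\}.$$

*(b) Let $\kappa:=\log 6k$. If $b\ge\kappa$ and $m\le\lceil T/\kappa\rceil\lfloor b/\kappa\rfloor^{k-2}$, then*
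$$\Gamma(m,k,T,2^b)\ge\gamma\,(k^2b)^{-2/T}\,m.$$

*(c) For each prime power $q$, there is $\gamma_q>0$ such that, for $m\ge2$ and $k=2+\lceil\log m\rceil$,*
$$\Gamma(m,k,1,q^2)\ge\gamma_q\,m^{1-\log(1+1/q)}.$$
*For nine states, the exponent is $\log(3/2)>0.58$.*

*Proof* We first take $\mathcal G=\mathbb F^\Omega$ and keep any $m\le r^{k-2}|\Omega|$ of the blocks. For every vector of guesses $s$, some table has $\tau(i)=1-s_i$ for all $i$. Lemmas 3 and 4 then give
$$v-\theta\ge\tfrac12\,\delta\,(1-\beta)^{k-2}\,m.\tag{13}$$

For (b), take a power of two $q\in[3k,6k)$, together with $r=\lfloor b/\kappa\rfloor$, $|\Omega|=\lceil T/\kappa\rceil$ and the tests (12). Then $q^r\le2^b$, $(1-\beta)^{k-2}\ge1/2$ and $U\le Ck^2b\,2^T$. The result follows from (13).

For (c), take $r=2$ and $|\Omega|=1$, and let $\mathcal U$ contain one nonzero vector from each of the $q+1$ lines through the origin of $\mathbb F^2$. Then $\beta=1/(q+1)$ and $U=q(q+1)$, and (13) applies again.

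For (a), take $\mathbb F=\mathbb F_2$ and the tests (12), so that $\beta=3/4$. Let $\Omega$ consist of $L$ disjoint copies of $\mathbb F_2^\ell$, and let $\mathcal G$ be the space of functions that are affine on each copy. There are $m':=r^{k-2}L2^\ell$ blocks, and $U\le Cr\,2^{L(\ell+1)}$.

By Parseval's identity, for any guesses $s$ on $\mathbb F_2^\ell$ there is an affine $g$ with
$$\sum_w(-1)^{1+s(w)+g(w)}\ge2^{\ell/2}.$$
For this $g$, wrong guesses outnumber correct ones by at least $2^{\ell/2}$. Choose such a $g$ for each $j$ and each copy. Since $D_j$ does not depend on $w$, Lemmas 3 and 4 give
$$v-\theta\ge\tfrac12\,\delta\,4^{-(k-2)}\,r^{k-2}L\,2^{\ell/2}.\tag{14}$$

It remains to choose the parameters. Set $L_0:=\lfloor T/\log 2m\rfloor\ge1$.

- If $m\ge b^{k-2}L_0$, take $r=b$, $L=L_0$ and the largest $\ell$ with $m'\le m$. Then $r^{k-2}L2^{\ell/2}\ge\sqrt{mb^{k-2}L_0/2}$.
- Otherwise, take $\ell=0$, $L=\min\{L_0,m\}$ and $r=\lfloor(m/L)^{1/(k-2)}\rfloor\le b$. Then $m\ge m'=r^{k-2}L\ge2^{-k}m$.

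In both cases $r\le m\le2^T$ and $L(\ell+1)\le T$. Thus $U\le C4^T$, and $\delta$ is bounded below by an absolute constant. Adding $m-m'$ idle blocks, we obtain (a) from (14). ∎

Part (a), Theorem 1 and the bound $2km$ of Lemma 1 give the formula announced in the introduction. At constant accuracy, the logarithms of $m$ disappear.

**Corollary 1 (Critical number of blocks)** *Let $k\ge3$, $\kappa=\log 6k$, $b\ge\kappa$ and $T\ge\log(kb)$, and consider blocks with $2^b$ states.*

- *If $m\le(T/\kappa)\,(b/(2\kappa))^{k-2}$, some instance has gap at least $\gamma m$.*
- *If $m\ge C\varepsilon^{-3}\,T\,(Cb)^{k-2}$, every instance has gap at most $\varepsilon m$.*

*Proof* Use Theorem 3(b), where now $(k^2b)^{-2/T}\ge1/16$, and (10) with $p=3$. ∎

The lower bounds of Theorem 3(a) and Corollary 1 do not need costs. In both we may assume $T\ge2$. Represent the messages by unit vectors at mutual distances at least $U^{-1/(T-1)}$, obtained by lifting points of the $(T-1)$-dimensional ball to a hemisphere. Set $\delta=\frac12U^{-2/(T-1)}$ and let announcements be free. Replace the bonus by multiplying the last output by $1-\delta$ when the final check fails.

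The proof of Lemma 4 still applies, and the penalties become $\psi_\nu(z)=|d_\nu-z|$. The convexified fleet then follows every load scenario exactly, while the actual fleet cannot avoid an imbalance of the stated size.

### 4.3 Blocks with an unrestricted number of states

For $k\ge3$, Theorem 1 says nothing as $n\to\infty$. The gap per block nevertheless tends to zero uniformly in $n$. We use the convention $\log^{(0)}m=m$.

**Theorem 4 (Rate for arbitrary finite state spaces)** *Fix $k\ge4$ and $T\ge1$, or $k=3$ and $T\ge4$. As $m\to\infty$,*
$$\frac1m\sup_n\Gamma(m,k,T,n)=\big(\log^{(k-3)}m\big)^{-2/T+o(1)}.$$

*Proof* Constants in this proof may depend on $k$, $T$ and the exponent $p$ below, but not on $m$ or $n$.

*Lower bound.* We iterate the fingerprinting idea behind identification codes [1]. Let $\Sigma_2:=\mathbb F_2^m$. Given $\Sigma_t$, embed it in $\mathbb F_2^r$ with $r=\lceil\log|\Sigma_t|\rceil$, take tests $\mathcal U_t$ as in (12), and set $\Sigma_{t+1}:=\mathcal U_t\times\mathbb F_2$. The *successors* of $x\in\Sigma_t$ are the pairs $(u,u\cdot x)$ with $u\in\mathcal U_t$. Since $|\Sigma_{t+1}|\le C\log|\Sigma_t|$, we have $|\Sigma_k|=O(\log^{(k-3)}m)$.

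For $\tau\in\mathbb F_2^m$, the process $P_\tau$ starts from $x_2^*=\tau$ and lets $x^*_{t+1}$ be a uniform successor of $x_t^*$. All prices are zero except the last one, which represents the message $x_k^*$.

After guessing $s$, block $i$ moves at stage 2 to any $x_2\in\Sigma_2$ with $x_2(i)=s$. At each later stage it moves to any successor of its state. These moves have zero cost and output, except that at stage $k$ the block announces the successor $x_k$ it has chosen.

If $s=\tau(i)$, the block can keep $x_t=x_t^*$ throughout. Otherwise $x_2\ne x_2^*$. Whenever $x_t\ne x^*_t$, with conditional probability at least $1/4$ the element $x^*_{t+1}$ is not a successor of $x_t$. A wrong guess therefore loses at least $\frac12\,4^{-(k-2)}|\Sigma_k|^{-2/T}$ in expectation. Lemma 3, with $\tau(i)=1-s_i$, gives a gap of at least $\gamma m(\log^{(k-3)}m)^{-2/T}$.

*Upper bound.* Fix $p>T/2$. Each entry of an array of $\mathcal V_t$ is within $k$ of its value at zero prices, so $\mathcal V_t$ lies in a ball of radius $k$. We first show that
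$$H(\operatorname{conv}\mathcal V_k,3\varepsilon)\le C\varepsilon^{-p}\qquad(0<\varepsilon\le1).\tag{15}$$

Let $\mathcal C$ be the set of convex $1$-Lipschitz functions on $B$ that are bounded by $1$ in absolute value. Each entry of $\Phi_k(\cdot,0)$ is a constant plus a function of $\mathcal C$. The elements of $\operatorname{conv}\mathcal V_k$ are the integrals of $\Phi_k(\cdot,0)$ against finitely supported probability measures. Moving such a measure to an $\varepsilon$-net $\Lambda\subset B$, with $N\le(3/\varepsilon)^T$ points, changes each entry by at most $\varepsilon$.

Let $F\subset\mathbb R^N$ consist of the restrictions to $\Lambda$ of the functions in $\mathcal C-\mathcal C$. It is compact, convex and symmetric. It has nonempty interior, because every polynomial on $B$ is a multiple of such a difference. By (A5) and (A6), with $\eta:=C\log(1+N)$, the unit ball of $\ell_1^N$ is covered by $2^M$ translates of $\varepsilon F^\circ$, where
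$$M\le C\eta^2(\eta/\varepsilon)^{T/2}\le C\varepsilon^{-p}.$$
Two probability vectors in the same translate give integrals that differ by at most $2\varepsilon$ on every function of $\mathcal C$. This proves (15).

Together with (9), it follows that $H(\mathcal V_t,\varepsilon)\le C\varepsilon^{-p}$ for $t\in\{k-1,k\}$ and all $\varepsilon>0$. If $k=3$ and $T\ge4$, then $p>2$, and (5) and (8) give $v-\theta\le Cm^{1-1/p}$.

Now let $k\ge4$ and $\varepsilon\le1$. Choose a $2\varepsilon$-net of $\mathcal V_t$ made of at most $2^{H(\mathcal V_t,\varepsilon)}$ of its points, and discretize the convex weights on this net to accuracy $\varepsilon/k$ in $\ell_1$. This gives
$$H(\operatorname{conv}\mathcal V_t,3\varepsilon)\le2^{H(\mathcal V_t,\varepsilon)}\log(3k/\varepsilon).$$
Using this inequality and (9) at most $k-3$ times, we obtain
$$H(\mathcal V_t,\varepsilon)\le\exp_2^{(k-3)}(C_2\varepsilon^{-p})\qquad(2\le t\le k),$$
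where $\exp_2^{(j)}$ is the $j$-fold iterate of $x\mapsto2^x$.

For large $m$, take $\varepsilon:=(C_2/\log^{(k-3)}\sqrt m)^{1/p}$, so that these entropies are at most $\sqrt m$. The integrand in (7) vanishes beyond $k$. Hence (5) gives
$$v-\theta\le C\,(m\varepsilon+m^{3/4})\le Cm\,(\log^{(k-3)}m)^{-1/p}.$$
In both cases, letting $p$ decrease to $T/2$ completes the proof. ∎

## 5 Conclusions

For finite-state blocks coupled by uncertain convex Lipschitz penalties, with $k$ and $T$ fixed, Lagrangian decomposition becomes exact per block as the number of blocks grows, uniformly over all uncertainty sets. The number of blocks required can be very large. In the range of Corollary 1, each additional stage multiplies it by the number of bits in the state of a block, up to factors logarithmic in $k$. This does not happen for expected costs, nor for on/off blocks.

These are worst-case results. The instances of Section 4 are artificial, and those with a gap proportional to $m$ have exponentially many scenarios, as the estimate of Section 1.2 requires for fixed $k$. The upper bounds are not numerically informative for a fleet of the size considered in [21].

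Two questions remain open. The first is whether a bound $\mathrm{poly}(k,T)\sqrt m$ holds for units with minimum up and down times. The second is whether, for each fixed $n$, the gap is at most $\mathrm{poly}(k,T)\,m^{1-\varepsilon(n)}$ for some $\varepsilon(n)>0$. Theorem 3(c) shows that such an exponent would have to satisfy $\varepsilon(n)=O(n^{-1/2})$.

## A Known results used in the proofs

**(A1) Minimax theorem [14].** Let $X$ be a compact convex subset of a Euclidean space, and let $f:X\times Y\to\mathbb R$ be affine in $x$. Suppose that for all $y,y'\in Y$ and $a\in[0,1]$, some $y''\in Y$ satisfies $f(\cdot,y'')\ge af(\cdot,y)+(1-a)f(\cdot,y')$. Then $\min_x\sup_yf=\sup_y\min_xf$.

**(A2) Dudley's bound [22, Chapter 5].** Let $(X_w)_{w\in F}$ be a centred process indexed by a bounded subset of a finite-dimensional normed space. Suppose that $|X_w-X_{w'}|\le L\|w-w'\|$, and that $X_w-X_{w'}$ is subgaussian with parameter $\sigma\|w-w'\|$. Then, for all $\varepsilon>0$,
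$$\mathbb E\sup_wX_w\le C\Big(L\varepsilon+\sigma\int_\varepsilon^\infty\sqrt{H(F,u)}\,du\Big).$$

**(A3) Nemirovski's inequality [13].** Independent centred random vectors $Y_l$ in $\mathbb R^n$ satisfy
$$\mathbb E\Big\|\sum_lY_l\Big\|_\infty^2\le C\log(2n)\sum_l\mathbb E\|Y_l\|_\infty^2.$$

**(A4) Sudakov–Fernique inequality [22, Chapter 5].** If two separable centred Gaussian processes satisfy $\mathbb E(X_w-X_{w'})^2\le\mathbb E(Y_w-Y_{w'})^2$ for all $w,w'$, then $\mathbb E\sup_wX_w\le\mathbb E\sup_wY_w$.

**(A5) Entropy of convex functions [6].** The convex $1$-Lipschitz functions on $B\subset\mathbb R^T$ that are bounded by $1$ in absolute value can be covered by $2^{C_T\varepsilon^{-T/2}}$ balls of radius $\varepsilon$ in the uniform norm.

**(A6) Duality of covering numbers [17, Corollary 1.2].** Let $K,K'$ be origin-symmetric convex bodies in $\mathbb R^N$, with polars $K^\circ,K'^\circ$. Let $\mathcal N(K,K')$ be the least number of translates of $K'$ that cover $K$. With $\eta=C\log(1+N)$,
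$$\log\mathcal N(K,K')\le\eta^2\log\mathcal N(K'^\circ,\eta^{-1}K^\circ).$$
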